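\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Xs}{X_\star}
\newcommand{\Us}{U_\star}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\reff}{r_{\mathrm{eff}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
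\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Non-convex matrix sensing beyond Gaussian measurements:\\
Linear rank dependence with the optimal step size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
St\"oger and Zhu proved that factorized gradient descent with spectral initialization recovers a positive semidefinite matrix $\Xs\in\R^{d\times d}$ of rank $r$ and condition number $\kappa$ from $O(\kappa^2rd)$ Gaussian measurements. Their argument and its later extensions depend on the rotation invariance of the Gaussian distribution. We prove that the same algorithm succeeds for measurement matrices with arbitrary independent, normalized sub-Gaussian entries, such as random signs, with no logarithmic loss. The result is also stronger in the Gaussian case. It needs only $O(\kappa^2\reff d)$ measurements, where $\reff=\tr(\Xs)/\|\Xs\|\le r$ is the effective rank. It allows step sizes of the optimal order $1/\|\Xs\|$, which reduces the number of iterations by a factor $\kappa$. With noisy measurements the iterates reach the minimax error, without an extra factor $\kappa$, and stay there. The proof replaces rotation invariance by an exchangeable pair of measurement matrices that differ in about $d$ entries.
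\end{abstract}

\section{Introduction}

In low-rank matrix recovery one observes $y=\cA(\Xs)\in\R^m$, where $\cA$ is a known linear operator, and wants to find the rank-$r$ matrix $\Xs\in\R^{d\times d}$. Such a matrix has about $rd$ degrees of freedom. Nuclear norm minimization recovers it from $O(rd)$ random measurements \cite{RFP,CP}. This guarantee is insensitive to the distribution of the measurements, because it only uses the Restricted Isometry Property (RIP).

A cheaper method is to write the unknown matrix in factorized form and to run gradient descent on the factors, starting from a spectral estimate. Analyses of this method through the RIP apply to all sub-Gaussian measurements, but they need $m\gtrsim\kappa^2r^2d$, where $\kappa$ is the condition number of $\Xs$ \cite{Tu,TMC}. St\"oger and Zhu \cite{SZ} lowered this to $m\gtrsim\kappa^2rd$ for positive semidefinite $\Xs$ and Gaussian measurements. Their technique of virtual sequences has since given the same sample size for Riemannian gradient descent \cite{CWX}, scaled gradient descent \cite{LH} and the Riemannian Gauss--Newton method \cite{WCXY}, in each case for rectangular matrices.

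All four results are confined to Gaussian measurement matrices $A_i$. They use that the component of $A_i$ along any fixed rank-one matrix is independent of the rest of $A_i$, and no other distribution with independent entries has this property. The extension to non-Gaussian measurements is posed as an open problem in \cite[Section 5]{SZ}. A second problem, posed in \cite[Section 1.2]{SZ}, concerns the step size. The theorem there needs a step size of order at most $1/(\kappa\|\Xs\|)$, so that the gain in sample size costs a factor $\kappa$ in the number of iterations.

In this paper we solve the first problem for all measurement matrices with independent sub-Gaussian entries, and we solve the second problem. We also replace the rank by the effective rank in the sample size, and we remove the factor $\kappa$ from the error in the noisy case. The algorithm is unchanged. The main new tool is a coupling which decouples the iterates from a given rank-one component of $A_i$ by resampling a few entries of $A_i$.

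\paragraph{Organization of the paper:}
The rest of this section contains the setting and the results. Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:ideas} explains why the RIP is not enough and constructs the coupling. Section~\ref{sec:proof} proves the main results, and Section~\ref{sec:disc} lists open questions. Several technical lemmas are proved in the appendices.

\paragraph{Notation:}
We write $\cS^d$ for the symmetric $d\times d$ matrices with the trace inner product, and $\preceq$ for the semidefinite order. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For vectors, $\|\cdot\|$ is the Euclidean norm. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$, and $\cI$ is the identity map on $\cS^d$. The \emph{coordinates} $Z_1,\dots,Z_n$ of $Z\in\cS^d$, where $n=d(d+1)/2$, are the numbers $Z_{kk}$ and $\sqrt2Z_{kl}$, $k<l$, in a fixed order. They identify $\cS^d$ isometrically with $\R^n$. The letters $C,c$ denote positive constants which may change from line to line and depend only on the parameter $K$ below.

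\subsection{Problem formulation}

Let $\Xs=\Us\Us^\top$ with $\Us\in\R^{d\times r}$ have rank $r$, and let $\smin$ be its smallest nonzero eigenvalue. Its condition number and effective rank are
\[
\kappa:=\frac{\|\Xs\|}{\smin},\qquad \reff:=\frac{\tr\Xs}{\|\Xs\|}\le r .
\]

\begin{definition}[Measurement operator]\label{def:A}
Let $A_1,\dots,A_m\in\cS^d$ be independent random matrices with independent coordinates. Assume that every coordinate $a$ satisfies
\[
\EE a=0,\qquad \EE a^2=1,\qquad \EE\exp(a^2/K^2)\le2 .
\]
Define $\cA:\cS^d\to\R^m$ by $[\cA(Z)]_i=m^{-1/2}\ip{A_i,Z}$.
\end{definition}

The coordinates need not be identically distributed or symmetric, and they need not have densities. Standard normal coordinates give the model of \cite{SZ}. We consider the loss $\mathcal L(U)=\frac14\|y-\cA(UU^\top)\|^2$ on $\R^{d\times r}$ and the two-stage method analyzed there.

\medskip
\noindent\textbf{Algorithm 1.}
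\emph{Stage 1 (spectral initialization).} Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $\cA^*(y)$ of largest modulus, with orthonormal eigenvectors $v_1,\dots,v_r$. Let $U_0$ have the columns $|\lambda_j|^{1/2}v_j$.

\noindent\emph{Stage 2 (gradient descent).} For $t\ge0$ set $U_{t+1}=U_t-\mu\nabla\mathcal L(U_t)$.
\medskip

The distance between two factors is $\dist(U,\wt U):=\min_O\|U-\wt UO\|_F$, where $O$ ranges over the orthogonal $r\times r$ matrices.

\subsection{Main result in the noiseless case}

\begin{theorem}\label{thm:main}
Let $\cA$ be as in Definition~\ref{def:A}, let $\Xs$ be a fixed positive semidefinite matrix of rank $r$, and let $y=\cA(\Xs)$. Assume that
\begin{equation}\label{eq:hyp}
m\ge C\kappa^2\reff\,d\qquad\text{and}\qquad 0<\mu\le\frac{c}{\|\Xs\|}.
\end{equation}
Then with probability at least $1-e^{-d}$ the iterates of Algorithm 1 satisfy
\[
\dist^2(U_t,\Us)\le r\Big(1-\frac{\mu\smin}{8}\Big)^t\smin\qquad\text{for all }t\ge0 .
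\]
The constants $C,c>0$ depend only on $K$.
\end{theorem}

This contains the main theorem of \cite{SZ} and weakens its hypotheses as follows. The last row gives the number of iterations after which $\dist^2(U_t,\Us)\le\zeta\smin$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & \cite[Theorem 1.2]{SZ} & Theorem~\ref{thm:main}\\ \hline
Entries & Gaussian & independent sub-Gaussian\\
Sample size & $\kappa^2rd$ & $\kappa^2\reff d$\\
Largest step size & $c/(\kappa\|\Xs\|)$ & $c/\|\Xs\|$\\
Lower bound on the step size & $32\cdot6^{-d}\log(16r)/\smin$ & none\\
Iterations & $\kappa^2\log(r/\zeta)$ & $\kappa\log(r/\zeta)$
\end{tabular}
\end{center}
If one eigenvalue of $\Xs$ equals $\kappa\smin$ and the other nonzero ones equal $\smin$, then $\kappa^2\reff=\kappa(\kappa+r-1)$. In this case the sample size improves by a factor of order $\min\{\kappa,r\}$.

The order of the step size is optimal. If $v$ is a leading unit eigenvector of $\Xs$, then the Hessian of $\mathcal L$ at $\Us$ has an eigenvalue of at least $2\|\Xs\|\,\|\cA(vv^\top)\|^2$. So $\Us$ is, with high probability, an unstable fixed point once $\mu\ge2/\|\Xs\|$. The sample size in \eqref{eq:hyp} is also needed for the stated conclusion, even if that conclusion is weakened by a constant factor. The following is proved in Appendix~\ref{app:standard}.

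\begin{proposition}\label{prop:lower}
Let the coordinates be standard normal and let $r\le d/16$. Let $\Xs$ have $k$ eigenvalues equal to $\kappa$ and $r-k$ eigenvalues equal to $1$, where $r/\kappa\le k\le r/2$. If $\Theta:=\kappa^2\reff d/m\ge C$, then $\dist^2(U_0,\Us)\ge cr\sqrt\Theta$ with probability at least $1-2e^{-cd}-2e^{-cm}$.
\end{proposition}

This concerns the initial point only. It does not exclude convergence from fewer samples after a burn-in period, and we do not settle that question.

\begin{remark}[Connection to other work]\leavevmode
\begin{itemize}
\item \textbf{Preconditioned methods.} The methods in \cite{CWX,LH,WCXY} need a number of iterations that is free of $\kappa$. Their guarantees assume Gaussian measurements and $m\gtrsim\kappa^2rd$.
\item \textbf{Other initializations.} Tu et al.\ \cite{Tu} reach $m\gtrsim rd$ under the RIP by first running projected gradient descent in the full matrix space. Cai, Lu and You \cite{CLY} obtain linear rank dependence, up to logarithms, for Riemannian methods in matrix completion with a multiscale initialization. They also prove a counterpart of Proposition~\ref{prop:lower} for that model. These guarantees do not cover Algorithm 1.
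\item \textbf{Landscape analysis.} With $O(rd)$ sub-Gaussian measurements the loss has no spurious local minima \cite{BNS,GJZ}; see \cite{McRae} for landscape results beyond the RIP. This yields polynomial running times for randomly perturbed gradient descent \cite{Jin}, but no rate for Algorithm 1.
\end{itemize}
\end{remark}

\subsection{Main result in the noisy case}

\begin{theorem}[Noisy measurements]\label{thm:noise}
In the setting of Theorem~\ref{thm:main}, let $y=\cA(\Xs)+\xi$. Assume that the $\xi_i$ are independent of each other and of $\cA$, and that $\EE\exp(\xi_i^2/\sigma^2)\le2$. Assume \eqref{eq:hyp} and $\sigma\le c\,\smin/\sqrt d$. Then with probability at least $1-e^{-d}$,
\[
\|\Xs-U_tU_t^\top\|_F\le\sqrt{\kappa r}\Big(1-\frac{\mu\smin}{16}\Big)^t\smin+C\sigma\sqrt{rd}\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{remark}[Minimax optimal error rate]
For Gaussian noise, $\sigma\sqrt{rd}$ is the minimax rate \cite{CP}. The noisy theorem of \cite{SZ} has the error term $\kappa\sigma\sqrt{rd}$ and covers the iterations $t\le6^d/2$.
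\end{remark}

\section{Preliminaries}\label{sec:prelim}

\subsection{Normalization}

We prove both theorems together, with $\sigma=0$ in the noiseless case. By rescaling we may assume $\smin=1$, so that $\|\Xs\|=\kappa$. Put
\[
R:=\sqrt{\kappa\tr\Xs}+\sigma\sqrt m,\qquad \eps:=R\sqrt{d/m},\qquad \delta:=\sqrt{rd/m}.
\]
The hypotheses say that $\eps\le c$ and $\mu\kappa\le c$, and we assume this throughout. No constant $C$ below depends on how small these two bounds are, so they can be fixed last. We will often use
\[
\|\Xs\|_F\le R,\qquad \sqrt{\kappa r}\le R,\qquad \delta\sqrt\kappa\le\eps .
\]
The case $m\ge\kappa r^2d$ will follow from the RIP. We call $m<\kappa r^2d$ the \emph{critical regime}. In it, $\max\{\kappa,r\}\le\tr\Xs\le\eps^2r^2$, and therefore
\begin{equation}\label{eq:critical}
d\ge r\ge\eps^{-2},\qquad \kappa\le d^2,\qquad m\le d^5 .
\end{equation}
In particular, $d$ then exceeds any prescribed constant.

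For $1\le k\le m$ let $h(k):=d+k\log(em/k)$. This function is increasing. The letter $S$ always denotes a nonempty subset of $\{1,\dots,m\}$. Since $\binom mk\le(em/k)^k$,
\begin{equation}\label{eq:union}
\sum_Se^{-\lambda h(|S|)}\le e^{-\lambda d}\qquad\text{for }\lambda\ge2 .
\end{equation}
By Markov's inequality and \eqref{eq:union}, with probability at least $1-e^{-10d}$,
\begin{equation}\label{eq:noise}
\sum_{i\in S}\xi_i^2\le C\sigma^2h(|S|)\qquad\text{for all }S .
\end{equation}
From now on $\xi$ is a fixed vector satisfying \eqref{eq:noise}. We write
\[
\cH:=\cA^*\cA,\qquad N:=\cA^*(\xi),\qquad
\cM(Z):=\cH(Z)+N=\frac1m\sum_{i=1}^m\big(\ip{A_i,Z}+\sqrt m\,\xi_i\big)A_i ,
\]
and
\[
W_t:=U_tU_t^\top,\qquad \Delta_t:=\Xs-W_t,\qquad M_t:=\cM(\Delta_t),\qquad E_t:=M_t-\Delta_t .
\]
Then $\cA^*(y)=\cM(\Xs)$ and $U_{t+1}=(I+\mu M_t)U_t$. We call $E_t$ the deviation term.

\subsection{The Restricted Isometry Property}

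For $Y\in\cS^d$ let $\|Y\|_\circ$ be the supremum of $\ip{Y,Z}$ over $Z\in\cS^d$ with $\rank Z\le2r$ and $\|Z\|_F\le1$. This is the Euclidean norm of the $2r$ largest singular values of $Y$. Hence
\[
\|Y\|\le\|Y\|_\circ\le\min\{\|Y\|_F,\sqrt{2r}\|Y\|\},\qquad
\|YU\|_F\le\|Y\|_\circ\|U\|\quad\text{for }U\in\R^{d\times r}.
\]
We also set $\|Z\|_S^2:=\sum_{i\in S}\ip{A_i,Z}^2$. The next lemma is standard; see Appendix~\ref{app:standard}.

\begin{lemma}\label{lem:regular}
There is $C_0=C_0(K)$ such that, with probability at least $1-e^{-10d}$, the following holds for all $S$ and all $Z\in\cS^d$ of rank at most $2r$:
\begin{gather}
\|(\cH-\cI)(Z)\|_\circ\le C_0\delta\|Z\|_F,\label{eq:rip}\\
\|Z\|_S^2\le C_0\big(rd+h(|S|)\big)\|Z\|_F^2,\label{eq:subrip}\\
\|(\cH-\cI)(\Xs)\|\le C_0\eps,\qquad \|N\|\le C_0\sigma\sqrt d\le C_0\eps.\label{eq:data}
\end{gather}
\end{lemma}
We call an operator with these properties \emph{regular}.

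\subsection{Perturbation bounds for factors}

We will use the elementary bounds
\begin{equation}\label{eq:factor}
\begin{aligned}
\|UU^\top-\wt U\wt U^\top\|_F&\le(\|U\|+\|\wt U\|)\dist(U,\wt U),\\
\|UU^\top-\wt U\wt U^\top\|_*&\le(\|U\|_F+\|\wt U\|_F)\dist(U,\wt U).
\end{aligned}
\end{equation}
Call a pair $(U,M)\in\R^{d\times r}\times\cS^d$ \emph{admissible} if
\[
\tfrac12I\preceq U^\top U\preceq2\kappa I,\qquad \|M\|\le\sqrt\kappa,\qquad M\preceq\tfrac1{50}(I+UU^\top).
\]

\begin{lemma}\label{lem:contract}
Let $(U,M)$ and $(\wt U,\wt M)$ be admissible, and put $Z=UU^\top-\wt U\wt U^\top$. Let $f\ge0$ satisfy $\|M-\wt M+Z\|_\circ\le\frac14\|Z\|_F+f$. Then
\begin{gather}
\dist(U,\wt U)\le\sqrt2\,\|Z\|_F\le C\big(\|MU\|_F+\|\wt M\wt U\|_F+f\big),\label{eq:errorbound}\\
\dist^2\big((I+\mu M)U,(I+\mu\wt M)\wt U\big)\le(1-\mu/8)\dist^2(U,\wt U)+2\mu f^2.\label{eq:contract}
\end{gather}
\end{lemma}
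The proof is in Appendix~\ref{app:det}. Its algebraic part is close to arguments in \cite{Tu,GJZ}. Note that $U$ and $\wt U$ are not required to be close in the Frobenius norm.

\subsection{Probabilistic tools}\label{sec:tools}

Besides symmetrization and the inequalities of Hoeffding and Bernstein \cite{BLM,Ver}, we use three known results. Their constants are absolute, and $p\ge1$.

\begin{enumerate}
\item[(T1)] \cite[Lemma 4.6]{LT}. Let $(x_i)$ and $(y_i)$ be finite families of independent symmetric random variables with $\PP(|x_i|>\lambda)\le C_1\PP(|y_i|>\lambda)$ for all $\lambda>0$, where $C_1\ge1$. Then $\EE\,\Phi(x)^p\le C_1^p\,\EE\,\Phi(y)^p$ for every seminorm $\Phi$.
\item[(T2)] \cite[Theorem 4.7]{LT}. Let $v_i$ be vectors in a Euclidean space and let $\tau_i$ be independent uniform signs. With probability at least $1-e^{-p}$,
\[
\Big\|\sum\tau_iv_i\Big\|\le C\Big(\sum\|v_i\|^2\Big)^{1/2}+C\sqrt p\,\sup_{\|x\|=1}\Big\|\sum x_iv_i\Big\| .
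\]
In particular, the $L^p$ norm of the left side is at most $C\sqrt p\,(\sum\|v_i\|^2)^{1/2}$.
\item[(T3)] \cite[Theorem 3.1]{BvH}, combined with Gaussian concentration. If $Y\in\R^{m\times n}$ has independent $\mathcal N(0,s_{ij}^2)$ entries, then
\[
(\EE\|Y\|^p)^{1/p}\le C\Big(\max_i\Big(\sum_js_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_is_{ij}^2\Big)^{1/2}+\max_{i,j}|s_{ij}|\sqrt{p+\log(m+n)}\Big).
\]
\end{enumerate}

\section{Proof ideas}\label{sec:ideas}

\subsection{A barrier for arguments based on the RIP}

Results on matrix sensing usually pass from Gaussian to sub-Gaussian measurements through the RIP. That route is closed here, because no RIP constant independent of $r$ makes Algorithm 1 converge.

\begin{proposition}\label{prop:barrier}
Let $2\le r<d$. There are a matrix $\Xs\succeq0$ of rank $r$ with $\kappa=2$ and a linear operator $\cA$ with $\|(\cA^*\cA-\cI)(Z)\|_F\le(r-1)^{-1/2}\|Z\|_F$ for all $Z\in\cS^d$, such that Algorithm 1 with $y=\cA(\Xs)$ satisfies $\|\Delta_t\|\ge\smin$ for every step size and every $t$.
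\end{proposition}

\begin{proof}
Let $\Xs=\diag(2,\dots,2,1,0,\dots,0)$ and $Y=2e_{r+1}e_{r+1}^\top$, and define
\[
\cH(Z)=Z+\big(\ip{\Xs,Z}Y+\ip{Y,Z}\Xs\big)/\|\Xs\|_F^2 .
\]
The self-adjoint map $\cH-\cI$ has norm $2/\|\Xs\|_F<(r-1)^{-1/2}$. Take $\cA=\cH^{1/2}$. Since $\cH(\Xs)=\Xs+Y$, the matrix $W_0$ is diagonal and its $(r,r)$ entry is zero. If $W_t$ has these two properties, then $M_t$ is diagonal, so $W_{t+1}=(I+\mu M_t)W_t(I+\mu M_t)$ has them too.
\end{proof}

As in \cite{SZ}, the task is therefore to use randomness to show that $\|E_t\|$ stays small. By a net argument it suffices to bound
\begin{equation}\label{eq:target}
w^\top(\cH-\cI)(\Delta_t)\,w=\frac1m\sum_{i=1}^m\ip{A_i,ww^\top}\ip{A_i,\Delta_t}-\ip{ww^\top,\Delta_t}
\end{equation}
for a fixed unit vector $w$, with a failure probability exponentially small in $d$. In \cite{SZ} this is done by running the algorithm with the matrices $A_i-\ip{A_i,ww^\top}ww^\top$. For Gaussian entries they are independent of $\ip{A_i,ww^\top}$. For random signs and generic $w$ they determine $A_i$ completely.

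\subsection{Exchangeable pairs of measurement matrices}

Fix a unit vector $w$, and let $\omega\in\R^n$ be the coordinate vector of $ww^\top$. For all $Z\in\cS^d$,
\begin{equation}\label{eq:omega}
\|\omega\|=1,\qquad \sum_j|\omega_j|\le d,\qquad \sum_j|\omega_j|Z_j^2\le2\|Z\|^2,\qquad \max_j|Z_j|\le2\|Z\| .
\end{equation}
Indeed, $\sum_j|\omega_j|\le(\sum_k|w_k|)^2\le d$ and $\sum_{k,l}|w_kw_l|Z_{kl}^2\le\sum_kw_k^2\sum_lZ_{kl}^2\le\|Z\|^2$.

\begin{lemma}\label{lem:pair}
Let $A$ be one of the measurement matrices. On a suitable probability space there are a random matrix $A'$, a $\sigma$-field $\cG$ and a $\cG$-measurable random variable $\alpha$ with the following properties, where $B:=(A-A')/2$ and $\hat B:=\EE[B\mid\cG]$.
\begin{enumerate}
\item[(i)] The triples $(A,A',\alpha)$ and $(A',A,-\alpha)$ have the same law.
\item[(ii)] $\EE[\alpha\mid A]=\ip{A,ww^\top}$ and $\|\alpha\|_{\psi_2}\le C$.
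\item[(iii)] Given $\cG$, the coordinates of $B$ are independent, and for all $\lambda\ge0$,
\[
\PP(|B_j|>\lambda\mid\cG)\le C|\omega_j|e^{-\lambda^2/(2K^2)} .
\]
\item[(iv)] $\hat B$ and $-\hat B$ have the same law, $\|\hat B\|_F\le C$, and $\|\ip{\hat B,Z}\|_{\psi_2}\le C\|Z\|$ for all $Z\in\cS^d$.
\end{enumerate}
\end{lemma}

By (iii) and \eqref{eq:omega}, the matrices $A$ and $A'$ differ in $O(d)$ entries on average.

\begin{remark}[Related work]
Writing a statistic as the conditional mean of an antisymmetric function of an exchangeable pair comes from Stein's method; see Chatterjee \cite{Cha}. Writing a sub-Gaussian variable as the conditional mean of a Gaussian one is a classical comparison device. The comparison of two trajectories follows \cite{SZ} and the leave-one-out method of \cite{MWCC}. What we add is a pair with properties (iii) and (iv), and a way to use it for all $m$ measurements at once.
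\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
\emph{Step 1: a smooth Gaussian lift.}
Let $P_j$ be the law of the $j$-th coordinate of $A$, and let $\varphi$ be the standard normal density. Put
\[
k(x,z)=\sqrt2\exp\Big(\frac{x^2}{4K^2}-\frac{(z-x/K)^2}{2}\Big),\qquad
p_j(x,z)=1+\frac14\Big(k(x,z)-\int k(x',z)\,P_j(dx')\Big).
\]
The function $k(x,\cdot)\varphi$ is the density of $\mathcal N(x/(2K),1/2)$, and the integral in $p_j$ is at most $2\sqrt2$. Since $P_j$ is centered, it follows that $p_j\ge0$ and
\begin{equation}\label{eq:kernel}
\int p_j(x,z)P_j(dx)=1,\qquad \int p_j(x,z)\varphi(z)\,dz=1,\qquad \int z\,p_j(x,z)\varphi(z)\,dz=\frac{x}{8K}.
\end{equation}
Moreover,
\begin{equation}\label{eq:smooth}
|\partial_zp_j(x,z)|+|\partial_z^2p_j(x,z)|\le Ce^{x^2/(4K^2)} .
\end{equation}

\emph{Step 2: a bounded move of the Gaussian vector.}
Let $z\sim\mathcal N(0,I_n)$, and let $u$ be independent of $z$ and uniform on $[-\pi,\pi]$. Put
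\[
\gamma=\ip{\omega,z},\qquad \beta=\gamma(1+\cos u)-\sin u .
\]
Then $\EE[\beta\mid z]=\gamma$. Given $z+u\omega$, the number $\vartheta=\gamma+u$ is known, and $u$ has a density proportional to $\varphi(\vartheta-u)$ on $[-\pi,\pi]$. Since
\[
\beta\,\varphi(\vartheta-u)=\frac{d}{du}\big[(1+\cos u)\varphi(\vartheta-u)\big],
\]
we get $\EE[\beta\mid z+u\omega]=0$. Let $(z',u')$ be a conditionally independent copy of $(z,u)$ given $z+u\omega$, and define $\beta'$ from it in the same way. Set
\[
\alpha=8K(\beta-\beta'),\qquad \cG=\sigma(z,u,z',u').
\]
Then $z'-z=(u-u')\omega$, $\EE[\alpha\mid z]=8K\gamma$ and $\|\alpha\|_{\psi_2}\le C$.

\emph{Step 3: the pair.}
Given $\cG$, draw the pairs $(a_j,a_j')$ independently from the maximal coupling of the laws $p_j(\cdot,z_j)P_j$ and $p_j(\cdot,z_j')P_j$. That is, the common part of the two laws is placed on the diagonal, and the remaining parts are coupled independently. Let $A$ and $A'$ have the coordinates $a$ and $a'$.

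The construction is symmetric, which gives (i) and the symmetry of $\hat B$. The pairs $(a_j,z_j)$ are independent, with laws $p_j(x,z)P_j(dx)\varphi(z)dz$. By \eqref{eq:kernel}, $A$ has the prescribed law and $\EE[z_j\mid A]=a_j/(8K)$. Since $A$ and $\alpha$ are conditionally independent given $z$, property (ii) follows.

If $|B_j|>\lambda$, then $a_j\ne a_j'$ and one of the two exceeds $\lambda$ in modulus. Hence
\[
\PP(|B_j|>\lambda\mid\cG)\le\int_{|x|>\lambda}|p_j(x,z_j)-p_j(x,z_j')|\,P_j(dx).
\]
Now (iii) follows from \eqref{eq:smooth}, the bound $|z_j-z_j'|\le2\pi|\omega_j|$, and Definition~\ref{def:A}.

For (iv), let $f_j(z)=\int x\,p_j(x,z)P_j(dx)$. Then $|f_j'|,|f_j''|\le C$ and $2\hat B_j=f_j(z_j)-f_j(z_j')$. So $|\hat B_j|\le C|\omega_j|$, which gives $\|\hat B\|_F\le C$. Also,
\[
|\ip{\hat B,Z}|\le\int_{-2\pi}^{2\pi}\Big|\sum_jZ_j\omega_jf_j'(z_j+v\omega_j)\Big|\,dv .
\]
Gaussian integration by parts gives $\EE f_j'(z_j)=\EE[z_ja_j]=1/(8K)$ for every $j$. For fixed $v$, the mean of the sum therefore differs from $\ip{ww^\top,Z}/(8K)$ by at most $C\sum_j\omega_j^2|Z_j|\le C\|Z\|$. By Hoeffding's inequality, the centered sum has sub-Gaussian norm at most $C(\sum_j\omega_j^2Z_j^2)^{1/2}\le C\|Z\|$. Integrating over $v$ proves (iv).
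\end{proof}

We apply the lemma independently to each measurement. This gives triples $(A_i,A_i',\alpha_i)$, and we put
\[
B_i=\frac{A_i-A_i'}2,\qquad \bar A_i=\frac{A_i+A_i'}2,\qquad L=\frac1m\sum_{i=1}^m\alpha_iA_i-ww^\top .
\]
The next two lemmas are proved in Appendix~\ref{app:prob}.

\begin{lemma}\label{lem:array}
In the critical regime, the following holds with probability at least $1-e^{-10d}$ for all $S$, all $x\in\R^m$ and all $Z\in\cS^d$ of rank at most $2r$:
\begin{gather}
\sum_{i\in S}\alpha_i^2\le Ch(|S|),\qquad \Big\|\sum_{i\in S}x_iB_i\Big\|_F^2\le Ch(|S|)\|x\|^2,\label{eq:F1}\\
\Big\|\frac1m\sum_i\alpha_iB_i-ww^\top\Big\|_F\le C\sqrt{d/m},\qquad \|L\|\le C\sqrt{d/m},\label{eq:F2}\\
\frac1m\sum_i\ip{B_i,Z}^2\le C\|Z\|^2,\label{eq:F3}\\
\Big\|\frac1m\sum_i\ip{B_i,\Xs}\bar A_i\Big\|\le C\kappa\sqrt{d/m}.\label{eq:F4}
\end{gather}
\end{lemma}

The right side of \eqref{eq:F3} contains the spectral norm, where the RIP would give the Frobenius norm. This is where a factor $r$ is saved.

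\begin{lemma}\label{lem:signs}
Assume the critical regime. Let $x_1,\dots,x_m$ be real numbers and $b_1,\dots,b_m$ vectors in a Euclidean space such that, for all $S$ and all $u\in\R^m$,
\[
\sum_{i\in S}x_i^2\le h(|S|),\qquad \Big\|\sum_{i\in S}u_ib_i\Big\|^2\le h(|S|)\|u\|^2 .
\]
Then $\|\sum_i\tau_ix_ib_i\|\le C\sqrt{md}$ for all but a fraction $e^{-20d}$ of the vectors $\tau\in\{\pm1\}^m$.
\end{lemma}

\subsection{Bounding the spectral norm of the deviation term}

We outline how these lemmas are used; the proof is that of Proposition~\ref{prop:key}. By Lemma~\ref{lem:pair}(ii), the quantity \eqref{eq:target} is the conditional mean of $\ip{L,\Delta_t}$ given $\cA$. Exchanging $A_i$ with $A_i'$ and changing the sign of $\alpha_i$ preserves the joint law. So we may condition on the unordered pairs, after which only $m$ independent signs remain.

Two typical choices of signs produce factors at distance $O(\sqrt\kappa)$, with no dependence on $r$. The trajectory of one choice can then serve as a virtual sequence for the other. Along it, $\ip{L,\cdot}$ is a sum with independent signs plus a term controlled by \eqref{eq:F2}.

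\section{Proof of the main results}\label{sec:proof}

When a second operator $\wt\cA$ appears, a tilde marks the objects defined from it, with the same $\Xs$, $\xi$ and $\mu$.

\subsection{Spectral initialization}

\begin{lemma}\label{lem:init}
If $\cA$ is regular, then $\|\Delta_0\|\le C\eps$ and $\dist^2(U_0,\Us)\le Cr\eps^2$. If $\wt\cA$ is regular too, then $\dist(U_0,\wt U_0)\le C\|\cM(\Xs)-\wt\cM(\Xs)\|_\circ$.
\end{lemma}

\begin{proof}
Let $D=\cM(\Xs)$. By \eqref{eq:data}, $\|D-\Xs\|\le C\eps$. By Weyl's inequalities, $r$ eigenvalues of $D$ lie in $[1/2,2\kappa]$ and the others have modulus at most $C\eps$. Thus $\|D-W_0\|\le C\eps$, $(D-W_0)U_0=0$ and $\|\Delta_0\|\le C\eps$.

The pairs $(U_0,D-W_0)$ and $(\Us,0)$ are admissible, so \eqref{eq:errorbound} gives $\dist^2(U_0,\Us)\le2\|\Delta_0\|_F^2\le Cr\eps^2$. For the last claim, apply \eqref{eq:errorbound} to $(U_0,D-W_0)$ and $(\wt U_0,\wt D-\wt W_0)$ with $f=\|D-\wt D\|_\circ$.
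\end{proof}

\subsection{Convergence analysis}

\subsubsection{Lemmas controlling the distance to the ground truth}

We first show that the iterates stay admissible while the deviation term is small. The threshold $\eta$ is an absolute constant, whereas the induction in \cite{SZ} keeps the deviation term below $c/\kappa$. The gain comes from measuring $\Delta_t$ relative to $I+\Xs$. The proof is in Appendix~\ref{app:det}.

\begin{lemma}\label{lem:region}
There is an absolute constant $\eta>0$ with the following property. If $\|\Delta_0\|\le\eta$ and $\|E_s\|\le\eta$ for all $s<t$, then for all $s\le t$,
\[
\|\Delta_s\|\le\sqrt\kappa,\qquad \tfrac12I\preceq U_s^\top U_s\preceq2\kappa I,\qquad \|U_s\|_F^2\le2\tr\Xs .
\]
Moreover, $(U_s,M_s)$ is admissible for all $s<t$.
\end{lemma}

We call $\cA$ \emph{$t$-good} if it is regular and $\|E_s\|\le\eta$ for all $s<t$. By Lemma~\ref{lem:init}, Lemma~\ref{lem:region} applies to every $t$-good operator. Put $\rho=1-\mu/16$.

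\begin{lemma}\label{lem:decay}
Let $\cA$ be $t$-good. For $s\le t$,
\begin{equation}\label{eq:dist}
\dist^2(U_s,\Us)\le Cr\eps^2(1-\mu/8)^s+C\sigma^2rd,\qquad \|\Delta_s\|_F\le C\eps\sqrt{\kappa r}\le R .
\end{equation}
For $s<t$,
\begin{equation}\label{eq:frob}
\|\Delta_s\|_F\le C\eps\sqrt{\kappa r}\,\rho^s+C\sigma\sqrt{rd},\qquad \|W_{s+1}-W_s\|_F\le\mu\kappa\sqrt r\,\rho^s .
\end{equation}
\end{lemma}

\begin{proof}
For $s<t$, inequality \eqref{eq:rip} shows that Lemma~\ref{lem:contract} applies to $(U_s,M_s)$ and $(\Us,0)$ with
\[
f=\|N\|_\circ\le C\sigma\sqrt{rd}\le C\eps\sqrt r .
\]
Iterating \eqref{eq:contract} and using Lemma~\ref{lem:init} and \eqref{eq:factor} gives \eqref{eq:dist}.

For $1\le s<t$, Lemma~\ref{lem:contract} also applies to $(U_s,M_s)$ and $(U_{s-1},M_{s-1})$ with $f=0$. Hence $\dist(U_{s+1},U_s)\le\rho\dist(U_s,U_{s-1})$. The matrix $U_s^\top U_{s+1}=U_s^\top(I+\mu M_s)U_s$ is positive semidefinite, so the identity is an optimal rotation and $\dist(U_{s+1},U_s)=\mu\|M_sU_s\|_F$. Since $\|M_0\|_\circ\le2\|\Delta_0\|_F+\|N\|_\circ\le C\eps\sqrt r$, we obtain
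\[
\|M_sU_s\|_F\le C\eps\sqrt{\kappa r}\,\rho^s\qquad(s<t).
\]
The two bounds in \eqref{eq:frob} now follow from \eqref{eq:errorbound} and \eqref{eq:factor}, respectively.
\end{proof}

\subsubsection{Lemmas comparing two trajectories}

Until the end of Section~\ref{sec:key} we assume the critical regime. We first pass to a finite set of times. Let
\[
n_0=\lceil1/(\mu d^3)\rceil,\qquad \TT=\{0,n_0,2n_0,\dots,d^4n_0\},
\]
and let $\underline s$ be the largest element of $\TT$ that is at most $s$. If $\cA$ is $t$-good, then
\begin{equation}\label{eq:grid}
\|\Delta_s-\Delta_{\underline s}\|_F\le1\qquad\text{for all }s\le t .
\end{equation}
To see this, sum the second bound in \eqref{eq:frob} and use $\kappa\sqrt r\le d^3$. For $s\le d^4n_0$ the sum is at most $(n_0-1)\mu d^3\le1$. For larger $s$ it is at most $16d^3e^{-d/16}\le1$.

Define
\[
\cZ_t=\{\Xs\}\cup\{\Delta_s:s\in\TT,\ s\le t\}.
\]
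By \eqref{eq:critical}, $|\cZ_t|+1\le d^4+3\le e^d$. If $\cA$ is $t$-good, every element of $\cZ_t$ has rank at most $2r$ and Frobenius norm at most $R$.

\begin{lemma}\label{lem:stab}
If $\cA$ and $\wt\cA$ are both $t$-good, then
\[
\max_{s\le t}\dist(U_s,\wt U_s)\le C\Big(1+\max_{Z\in\wt\cZ_t}\|\cM(Z)-\wt\cM(Z)\|_\circ\Big).
\]
\end{lemma}

\begin{proof}
For $s<t$ we have
\[
M_s-\wt M_s+W_s-\wt W_s=(\cH-\cI)(\Delta_s-\wt\Delta_s)+\cM(\wt\Delta_s)-\wt\cM(\wt\Delta_s).
\]
By \eqref{eq:rip} and \eqref{eq:grid}, Lemma~\ref{lem:contract} applies with $f=\|\cM(\wt\Delta_{\underline s})-\wt\cM(\wt\Delta_{\underline s})\|_\circ+2C_0\delta$. Iterate \eqref{eq:contract}, and use Lemma~\ref{lem:init} at $s=0$.
\end{proof}

To apply Lemma~\ref{lem:signs}, we need to know that the residuals are spread over the measurements.

\begin{lemma}\label{lem:spread}
Fix $t\in\TT$. With probability at least $1-e^{-10d}$, if $\cA$ is $t$-good, then
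\begin{equation}\label{eq:spread}
\|Z\|_S\le CR\sqrt{h(|S|)}\qquad\text{for all }S\text{ and all }Z\in\cZ_t .
\end{equation}
\end{lemma}

\begin{proof}
If $h(|S|)\ge rd$, this follows from \eqref{eq:subrip}. Fix $S$ with $h:=h(|S|)<rd$, and fix the matrices $A_i$ for $i\notin S$. Put $q=\max_{Z\in\cZ_t}\|Z\|_S$. Let $\Omega_S$ be the set of values of $(A_i)_{i\in S}$ for which $\cA$ is $t$-good and $q>C_1R\sqrt h$, where $C_1$ is a large constant. By \eqref{eq:union}, it suffices to show that $\Omega_S$ has probability at most $e^{-10h}$.

Suppose $\Omega_S$ is nonempty, and choose a point of it whose operator $\wt\cA$ satisfies $\wt q\le2\inf_{\Omega_S}q$. The set $\wt\cZ_t$ is now deterministic. By Bernstein's inequality, with probability at least $1-e^{-10h}$ over $(A_i)_{i\in S}$,
\begin{equation}\label{eq:fresh}
\max_{Z\in\wt\cZ_t}\|Z\|_S\le CR\sqrt h .
\end{equation}
We show that no point of $\Omega_S$ satisfies \eqref{eq:fresh}. Suppose one does. By \eqref{eq:subrip} and duality, $\|\sum_{i\in S}x_iA_i\|_\circ\le C\sqrt{rd}\,\|x\|$, and the same holds for the $\wt A_i$. The maps $\cM$ and $\wt\cM$ differ only in the terms with $i\in S$. Using \eqref{eq:noise} and \eqref{eq:fresh}, we get
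\[
\max_{Z\in\wt\cZ_t}\|\cM(Z)-\wt\cM(Z)\|_\circ\le C\frac{\sqrt{rd}}m\big(R\sqrt h+\wt q\big).
\]
Now use $\|\Delta_s\|_S\le\|\wt\Delta_s\|_S+C\sqrt{rd}\,\|W_s-\wt W_s\|_F$ together with \eqref{eq:factor} and Lemma~\ref{lem:stab}. This gives
\[
q\le CR\sqrt h+C\sqrt{\kappa rd}\,\Big(1+\frac{\sqrt{rd}}m\big(R\sqrt h+\wt q\big)\Big)\le CR\sqrt h+C\eps^2\wt q ,
\]
because $\sqrt{\kappa rd}\le R\sqrt h$ and $\sqrt\kappa\,\delta^2\le\eps^2$. Since $\wt q\le2q$, we obtain $q\le CR\sqrt h$ with $C$ independent of $C_1$. This is a contradiction for large $C_1$.
\end{proof}

\subsubsection{Statement and proof of the bound on the deviation term}\label{sec:key}

\begin{proposition}\label{prop:key}
Fix $t\in\TT$ and a unit vector $w$. With probability at least $1-10e^{-10d}$, if $\cA$ is $t$-good, then $|w^\top(\cH-\cI)(\Delta_t)\,w|\le C\eps$.
\end{proposition}

\begin{proof}
Take the triples $(A_i,A_i',\alpha_i)$ of Section~\ref{sec:ideas}, and let $\cA'$ be the operator formed by the $A_i'$. For a large constant $C_2$, let $\Omega$ be the event that
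\begin{itemize}
\item $\cA$ is $t$-good and satisfies \eqref{eq:spread},
\item $\cA'$ is regular and \eqref{eq:F1}--\eqref{eq:F4} hold,
\item $|\ip{L,\Delta_t}|>C_2\eps$.
\end{itemize}
This event depends only on the triples.

\emph{Step 1: it suffices to prove $\PP(\Omega)\le2e^{-10d}$.}
Given $\cA$, the $\alpha_i$ are independent. By Lemma~\ref{lem:pair}(ii), the conditional mean of $\ip{L,\Delta_t}$ is \eqref{eq:target}. Its conditional variance is at most
\[
m^{-1}\|\cA(\Delta_t)\|^2\max_i\EE[\alpha_i^2\mid A_i].
\]
Jensen's inequality gives $\EE\exp(c\,\EE[\alpha_i^2\mid A_i])\le2$. Since $m\le d^5$, the maximum is at most $Cd$ outside an event of probability $e^{-10d}$. If $\cA$ is also $t$-good, the variance is at most $C\eps^2$. By Chebyshev's inequality, $\ip{L,\Delta_t}$ is then within $C\eps$ of \eqref{eq:target} with conditional probability at least $1/2$.

By Lemmas~\ref{lem:regular}, \ref{lem:array} and \ref{lem:spread}, the probability that $\cA$ is $t$-good and \eqref{eq:target} exceeds $(C_2+C)\eps$ in modulus is therefore at most
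\[
2e^{-10d}+2\big(\PP(\Omega)+2e^{-10d}\big).
\]

\emph{Step 2: two choices of signs.}
For $\tau\in\{\pm1\}^m$ consider the triples
\[
(\bar A_i+\tau_iB_i,\ \bar A_i-\tau_iB_i,\ \tau_i\alpha_i),\qquad i=1,\dots,m,
\]
and mark all objects defined from them by a superscript $\tau$. By Lemma~\ref{lem:pair}(i), their joint law does not depend on $\tau$. Let $\Sigma$ be the set of $\tau$ for which they belong to $\Omega$. Then $\PP(\Omega)=\EE\,2^{-m}|\Sigma|$. We fix the original triples and show that $p:=2^{-m}|\Sigma|\le2e^{-10d}$. Assume the contrary.

The bounds \eqref{eq:F1}, \eqref{eq:F3} and the first bound in \eqref{eq:F2} are unaffected by the signs, so they hold. For $\nu\in\Sigma$ consider the vectors
\begin{equation}\label{eq:weights}
x=\big(\ip{\bar A_i,Z}\big)_{i\le m}\ \text{ with }Z\in\cZ_t^\nu,\qquad\text{and}\qquad x=\sqrt m\,\xi .
\end{equation}
There are at most $e^d$ of them. Each satisfies $\sum_{i\in S}x_i^2\le CR^2h(|S|)$ for all $S$. For the last one this is \eqref{eq:noise}. For the others, write $\bar A_i=A_i^\nu-\nu_iB_i$, and use \eqref{eq:spread} and the dual form of \eqref{eq:F1}.

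Call $\tau$ \emph{typical for} $\nu$ if every vector in \eqref{eq:weights} satisfies
\begin{equation}\label{eq:typical}
\Big|\frac1m\sum_i\tau_ix_i\alpha_i\Big|+\Big\|\frac1m\sum_i\tau_ix_iB_i\Big\|_F\le C\eps .
\end{equation}
Apply Lemma~\ref{lem:signs}, after rescaling, with $b_i=(\alpha_i,B_i)$. It shows that for each $\nu\in\Sigma$, at most a fraction $e^{-10d}$ of all $\tau$ is not typical for $\nu$. Since $p^2>2pe^{-10d}$, there are $\tau,\nu\in\Sigma$ each of which is typical for the other.

\emph{Step 3: the two trajectories are close.}
Put
\[
\cD^\tau(Z):=\frac{\cM^\tau(Z)-\cM^{-\tau}(Z)}2
=\frac1m\sum_i\tau_i\big(\ip{\bar A_i,Z}+\sqrt m\,\xi_i\big)B_i+\frac1m\sum_i\tau_i\ip{B_i,Z}\bar A_i .
\]
The map $\cM^\tau+\cM^{-\tau}$ does not depend on $\tau$. Hence $\cM^\tau-\cM^\nu=\cD^\tau-\cD^\nu$.

Let $Z\in\cZ_t^\nu$. By \eqref{eq:typical}, the first sum in $\cD^\tau(Z)$ has Frobenius norm at most $C\eps$. We bound the norm $\|\cdot\|_\circ$ of the second sum in two cases. If $Z=\Xs$, then \eqref{eq:F4} for the signs $\tau$ bounds it by $C\kappa\delta\le C\sqrt\kappa$. If $Z=\Delta_s^\nu$, we use that $\cA^\tau$ and $\cA^{-\tau}$ are regular, so that $\|\sum_iu_i\bar A_i\|_\circ\le C\sqrt m\,\|u\|$ for all $u$. By \eqref{eq:F3} and Lemma~\ref{lem:region}, the norm is then at most $C\|\Delta_s^\nu\|\le C\sqrt\kappa$.

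The roles of $\tau$ and $\nu$ can be exchanged, so
\[
\max_{Z\in\cZ_t^\nu}\|\cD^\tau(Z)\|_\circ+\max_{Z\in\cZ_t^\tau}\|\cD^\nu(Z)\|_\circ\le C\sqrt\kappa .
\]
Let $\Lambda=\max_{s\le t}\dist(U_s^\tau,U_s^\nu)$. By \eqref{eq:rip} for $\cA^{\nu}$ and $\cA^{-\nu}$, and by \eqref{eq:factor},
\[
\|\cD^\nu(\Delta_s^\nu)-\cD^\nu(\Delta_s^\tau)\|_\circ\le C\delta\sqrt\kappa\,\Lambda\le C\eps\Lambda\qquad(s\le t).
\]
Thus $\|\cM^\tau(Z)-\cM^\nu(Z)\|_\circ\le C(\sqrt\kappa+\eps\Lambda)$ for all $Z\in\cZ_t^\nu$. Lemma~\ref{lem:stab} gives $\Lambda\le C(\sqrt\kappa+\eps\Lambda)$, and hence $\Lambda\le C\sqrt\kappa$.

\emph{Step 4: conclusion.}
By \eqref{eq:typical}, \eqref{eq:F2} and $\|\Delta_t^\nu\|_F\le R$,
\[
|\ip{L^\tau,\Delta_t^\nu}|\le\Big|\frac1m\sum_i\tau_i\alpha_i\ip{\bar A_i,\Delta_t^\nu}\Big|
+\Big|\Big\langle\frac1m\sum_i\alpha_iB_i-ww^\top,\Delta_t^\nu\Big\rangle\Big|\le C\eps .
\]
By \eqref{eq:F2} for the signs $\tau$, by \eqref{eq:factor} and by Lemma~\ref{lem:region},
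\[
|\ip{L^\tau,\Delta_t^\tau-\Delta_t^\nu}|\le\|L^\tau\|\,\|W_t^\tau-W_t^\nu\|_*\le C\sqrt{d/m}\,\sqrt{\tr\Xs}\;\Lambda\le C\eps .
\]
So $|\ip{L^\tau,\Delta_t^\tau}|\le C\eps$ with $C$ independent of $C_2$. For large $C_2$ this contradicts $\tau\in\Sigma$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:noise}}

We show that with probability at least $1-e^{-d}$ the operator $\cA$ is $t$-good for every $t$. Outside an event of probability $2e^{-10d}$, inequality \eqref{eq:noise} holds and $\cA$ is regular, that is, $0$-good. We proceed by induction on $t$.

Suppose first that $m\ge\kappa r^2d$. If $\cA$ is $t$-good, then \eqref{eq:rip}, \eqref{eq:data} and \eqref{eq:dist} give
\[
\|E_t\|\le C\delta\eps\sqrt{\kappa r}+C\eps\le C\eps\le\eta .
\]
So $\cA$ is $(t+1)$-good.

In the critical regime, take a $1/4$-net of the unit sphere with at most $9^d$ points. Outside an event of probability $10\cdot9^de^de^{-10d}$, the conclusion of Proposition~\ref{prop:key} holds for all points of the net and all times in $\TT$. If $\cA$ is $t$-good, it is also $\underline t$-good. The spectral norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on the net, so $\|(\cH-\cI)(\Delta_{\underline t})\|\le C\eps$. By \eqref{eq:grid}, \eqref{eq:rip} and \eqref{eq:data},
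\[
\|E_t\|\le C\eps+C_0\delta+C_0\eps\le\eta .
\]
Again $\cA$ is $(t+1)$-good. The total failure probability is less than $e^{-d}$.

Lemma~\ref{lem:decay} now holds for all $s$. Since $\eps$ is small, \eqref{eq:dist} with $\sigma=0$ gives Theorem~\ref{thm:main}, and \eqref{eq:frob} gives Theorem~\ref{thm:noise}, once the normalization is undone. \qed

\section{Discussions}\label{sec:disc}

We have shown that the linear rank dependence of spectrally initialized gradient descent requires neither Gaussian measurements nor a reduced step size. Three questions remain.

\paragraph{Dependence on the spectrum:}
The spectral initialization is accurate once $m\gtrsim d\|\Xs\|_F^2/\smin^2$, while Theorem~\ref{thm:main} needs $m\gtrsim d\|\Xs\|\tr(\Xs)/\smin^2$. The two agree for the spectra in Proposition~\ref{prop:lower}, but not for all spectra. We also do not know whether Algorithm 1 converges after a burn-in period from $O(rd)$ measurements for every $\kappa$.

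\paragraph{Dependent entries:}
Independence within a measurement matrix is essential only in Lemma~\ref{lem:pair}. It would be interesting to construct such pairs for structured ensembles, for example Pauli measurements.

\paragraph{Other algorithms:}
Proposition~\ref{prop:key} uses gradient descent only through the bounds on its iterates and the stability estimate of Lemma~\ref{lem:stab}. We expect that the argument can be adapted to rectangular matrices and to the methods of \cite{CWX,LH,WCXY}.

\appendix

\section{Proofs of the deterministic lemmas}\label{app:det}

\subsection{Proof of Lemma~\ref{lem:contract}}

The statement is invariant under $\wt U\mapsto\wt UO$ for orthogonal $O$. So we may assume that $U^\top\wt U$ is symmetric and positive semidefinite. Put $F=U-\wt U$ and $\bar U=(U+\wt U)/2$. Then $\|F\|_F=\dist(U,\wt U)$, $Z=\bar UF^\top+F\bar U^\top$, and $\bar U^\top F$ is symmetric. Hence
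\[
\|Z\|_F^2=2\|F\bar U^\top\|_F^2+2\|\bar U^\top F\|_F^2 .
\]
We have $4\bar U^\top\bar U\succeq U^\top U+\wt U^\top\wt U$, and the right side dominates both $I$ and $F^\top F$. It follows that $\|F\|_F^2\le2\|Z\|_F^2$ and
\[
\|U^\top F\|_F^2+\|\wt U^\top F\|_F^2=2\|\bar U^\top F\|_F^2+\tfrac12\|F^\top F\|_F^2\le\|Z\|_F^2 .
\]
Let $Y=MU-\wt M\wt U=\frac12(M+\wt M)F+(M-\wt M)\bar U$. By admissibility and the choice of $f$,
\begin{align*}
2\ip{F,Y}&=\ip{M+\wt M,FF^\top}+\ip{M-\wt M,Z}\\
&\le\tfrac1{50}\big(2\|F\|_F^2+\|Z\|_F^2\big)-\tfrac34\|Z\|_F^2+f\|Z\|_F
\le-\tfrac25\|Z\|_F^2+f^2 .
\end{align*}
Thus $\frac25\|Z\|_F^2\le f^2+2\sqrt2\,\|Z\|_F\|Y\|_F$, which proves \eqref{eq:errorbound}. Moreover,
\[
\|Y\|_F\le\sqrt\kappa\,\|F\|_F+\sqrt{2\kappa}\,\|M-\wt M\|_\circ\le C\sqrt\kappa\,(\|Z\|_F+f).
\]
Since $\mu\kappa$ is small,
\[
\|F+\mu Y\|_F^2\le\|F\|_F^2-\tfrac\mu4\|Z\|_F^2+2\mu f^2\le(1-\mu/8)\|F\|_F^2+2\mu f^2 .
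\]
This proves \eqref{eq:contract}. \qed

\subsection{Proof of Lemma~\ref{lem:region}}

Let $\theta=1/100$ and $G=I+\Xs$. Let $P$ be the spectral projection of $\Xs$ for the eigenvalues that are at least $\sqrt\kappa$. We take $\eta\le\theta/4$ small and prove by induction that for $s\le t$,
\begin{equation}\label{eq:invariant}
-\theta G\prec\Delta_s\prec\theta G,\qquad \|P\Delta_s\|\le\theta\sqrt\kappa .
\end{equation}
All constants in this proof are absolute.

\emph{These bounds imply the lemma.} First,
\[
\|\Delta_s\|\le\|(I-P)\Delta_s(I-P)\|+2\|P\Delta_s\|\le4\theta\sqrt\kappa .
\]
Next, $W_s$ lies between $\Xs-\theta G$ and $\Xs+\theta G$. So for $j\le r$, the ratio of the $j$-th largest eigenvalues of $W_s$ and $\Xs$ lies in $[1-2\theta,1+2\theta]$. This gives the bounds on $U_s$. Finally, $G=I+W_s+\Delta_s$ gives $(1-\theta)\Delta_s\preceq\theta(I+W_s)$. For $s<t$ we conclude that $M_s\preceq\frac1{50}(I+W_s)$ and $\|M_s\|\le5\theta\sqrt\kappa$.

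Clearly \eqref{eq:invariant} holds for $s=0$. Assume it for some $s<t$, and drop the index $s$.

\emph{The second bound.} From $W_{s+1}=(I+\mu M)W(I+\mu M)$ we get
\[
\Delta_{s+1}=(\tfrac12I-\mu\Xs)\Delta+\Delta(\tfrac12I-\mu\Xs)-\mu(\Xs E+E\Xs)+\mu(M\Delta+\Delta M)-\mu^2MWM .
\]
Since $P$ commutes with $\Xs$,
\[
\|P\Delta_{s+1}\|\le(1-\mu\sqrt\kappa)\,\theta\sqrt\kappa+\mu\kappa\big(2\eta+40\theta^2+50\theta^2\mu\kappa\big)\le\theta\sqrt\kappa .
\]

\emph{The first bound.} We use a barrier argument of the kind familiar from matrix Riccati equations. For $0\le\lambda\le\mu$ let
\[
W(\lambda)=(I+\lambda M)W(I+\lambda M),\qquad \Delta(\lambda)=\Xs-W(\lambda).
\]
Suppose that $-\theta G\prec\Delta(\lambda)\prec\theta G$ fails somewhere in $[0,\mu]$, and let $\lambda>0$ be the first such point. Then there are a vector $v$ with $\|Gv\|=1$ and a sign $\pm$ such that
\begin{equation}\label{eq:touch}
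\Delta(\lambda)v=\pm\theta Gv,\qquad \pm v^\top\dot W(\lambda)v\le0 ,
\end{equation}
where the dot is the derivative in $\lambda$. Put $u=W(\lambda)v=\Xs v\mp\theta Gv$. Then $\|v\|\le1$ and $\|u\|\le2$.

We claim that $\ip{u,Gv}\ge\theta/8$. For the lower sign this holds because $\Xs G\succeq0$. For the upper sign, $u=(1-\theta)\Xs v-\theta v$, and $\ip{u,v}\ge0$ because $W(\lambda)\succeq0$. Hence $\theta\|v\|^2\le v^\top\Xs v\le\|\Xs v\|^2$, and so $1=\|Gv\|\le2\theta^{-1/2}\|\Xs v\|$. Therefore
\[
\ip{u,Gv}\ge\ip{u,\Xs v}\ge(1-2\theta)\|\Xs v\|^2\ge\theta/8 .
\]

Let $Q=M(I+\lambda M)^{-1}$. This matrix is symmetric, and
\[
\dot W(\lambda)=QW(\lambda)+W(\lambda)Q,\qquad Q=M-\lambda MQ,\qquad W=(I-\lambda Q)W(\lambda)(I-\lambda Q).
\]
Since $M=\Delta(\lambda)+E+W(\lambda)-W$, these identities give
\[
Qv-\Delta(\lambda)v=Ev+\lambda Qu+\lambda(I-\lambda Q)W(\lambda)Qv-\lambda MQv .
\]
The right side has norm at most $\eta+C\mu\kappa(1+\|Qv\|)$. As $\|\Delta(\lambda)v\|=\theta$, we first get $\|Qv\|\le1$ and then $\|Qv\mp\theta Gv\|\le\eta+C\mu\kappa$. Consequently,
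\[
\pm v^\top\dot W(\lambda)v=\pm2\ip{u,Qv}\ge\theta^2/4-4(\eta+C\mu\kappa)>0
\]
when $\eta$ and $\mu\kappa$ are small enough. This contradicts \eqref{eq:touch} and completes the induction. \qed

\section{Proofs of the lemmas on the exchangeable pairs}\label{app:prob}

\subsection{Proof of Lemma~\ref{lem:array}}

We prove each estimate with probability at least $1-e^{-20d}$. Let $\cG$ now be generated by the $\sigma$-fields of all $m$ pairs, and write $B_i=\hat B_i+\mathring B_i$. We regard $\mathring B$ as an $m\times n$ array of coordinates. Given $\cG$, its entries are independent and centered.

Let $\Gamma$ be the array with entries $\chi_{ij}g_{ij}$. Here $\chi_{ij}$ is Bernoulli with mean $|\omega_j|$, $g_{ij}$ is standard normal, and all these variables are independent. By Lemma~\ref{lem:pair}(iii),
\[
\PP(|B_{ij}|>\lambda\mid\cG)\le C\,\PP(2K|\Gamma_{ij}|>\lambda)\qquad\text{for all }\lambda>0 .
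\]
Symmetrization and (T1) give, for every seminorm $\Phi$ and every $p\ge1$,
\begin{equation}\label{eq:compare}
\EE[\Phi(\mathring B)^p\mid\cG]^{1/p}\le C\,(\EE\,\Phi(\Gamma)^p)^{1/p}.
\end{equation}

\paragraph{Proof of \eqref{eq:F1}.}
The bound on $\alpha$ follows from Bernstein's inequality and \eqref{eq:union}. Let $x\in\R^m$ be a unit vector. Given $\chi$, the vector $Y=\sum_ix_i\Gamma_i$ has independent Gaussian coordinates with variances $v_j=\sum_ix_i^2\chi_{ij}\le1$. Thus
\[
\EE e^{\|Y\|^2/4}=\prod_j\EE(1-v_j/2)^{-1/2}\le\prod_j(1+|\omega_j|)\le e^d .
\]
By \eqref{eq:compare} and Markov's inequality, for $p\ge d$,
\begin{equation}\label{eq:fixedx}
\PP\Big(\Big\|\sum_ix_i\mathring B_i\Big\|_F>C\sqrt p\ \Big|\ \cG\Big)\le e^{-p}.
\end{equation}
The $\hat B_i$ are independent, symmetrically distributed and bounded in norm. By (T2), $\|\sum_ix_i\hat B_i\|_F\le C\sqrt p$ with probability at least $1-e^{-p}$. Now take $p=Ch(|S|)$. A union bound over a $1/2$-net of the unit sphere of $\R^S$, with at most $5^{|S|}$ points, and over $S$ proves \eqref{eq:F1}.

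\paragraph{Proof of \eqref{eq:F2}.}
By Lemma~\ref{lem:pair}(i) and (ii), $\EE[\alpha_iA_i]=ww^\top=-\EE[\alpha_iA_i']$. For a unit vector $v$, the number $v^\top Lv$ is therefore an average of independent centered variables with sub-exponential norm at most $C$. Bernstein's inequality and a $1/4$-net give the bound on $\|L\|$.

Also $\EE[\alpha_i\hat B_i]=\EE[\alpha_iB_i]=ww^\top$. Let $p=30d\le m$. By symmetrization and (T2), the $L^p$ norm of $\|\sum_i(\alpha_i\hat B_i-ww^\top)\|_F$ is at most
\[
C\sqrt p\,(\EE\|\alpha\|^p)^{1/p}\le C\sqrt{md}.
\]
The vector $\alpha$ is $\cG$-measurable, so \eqref{eq:fixedx} gives $\|\sum_i\alpha_i\mathring B_i\|_F\le C\sqrt d\,\|\alpha\|$ with probability at least $1-e^{-p}$. Finally $\|\alpha\|\le C\sqrt m$ with the same probability. Together with Markov's inequality, these bounds prove \eqref{eq:F2}.

\paragraph{Proof of \eqref{eq:F3}.}
For fixed $Z$ with $\|Z\|\le1$, Lemma~\ref{lem:pair}(iv) and Bernstein's inequality give $\sum_i\ip{\hat B_i,Z}^2\le Cm$ with probability at least $1-e^{-m}$. The symmetric matrices with $\|Z\|\le1$ and rank at most $2r$ have a $1/4$-net in the spectral norm with at most $e^{Crd}$ points. To see this, cover the eigenvector matrix and the eigenvalues separately by the volume bound. The difference of two such matrices is a sum of two symmetric matrices of rank at most $2r$, neither of larger norm than the difference. So the supremum of a seminorm over this set is at most twice its maximum over the net. Since $rd\le\eps^2m$, this proves \eqref{eq:F3} with $\hat B_i$ in place of $B_i$.

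For $\mathring B$, put $b_j=(m|\omega_j|+m/r)^{-1/2}\le d^{-1/2}$. If $\rank Z\le2r$, then \eqref{eq:omega} gives
\[
\sum_jZ_j^2/b_j^2\le4m\|Z\|^2 .
\]
It therefore suffices to bound the operator norm of the $m\times n$ matrix $(\mathring B_{ij}b_j)$ by $C$. By \eqref{eq:compare} and Markov's inequality, it is enough to bound the $L^p$ norm of $\|(\Gamma_{ij}b_j)\|$ by $C$ for $p=30d$.

Apply (T3) conditionally on $\chi$, with $s_{ij}=\chi_{ij}b_j$. The last term in (T3) is at most $C$, because $m+n\le e^d$ by \eqref{eq:critical}. Let $V$ be any row sum or column sum of the array $(\chi_{ij}b_j^2)$. Its summands are independent and lie in $[0,1/d]$. Also $\EE V\le1$, since $\sum_j|\omega_j|b_j^2\le1$ and $m|\omega_j|b_j^2\le1$. Hence $\EE e^{dV}\le e^{2d}$. The maximum $V^*$ of these $m+n$ sums thus satisfies $\EE e^{dV^*}\le e^{3d}$, so its $L^p$ norm is at most $C$. This proves \eqref{eq:F3}.

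\paragraph{Proof of \eqref{eq:F4}.}
Write $X_j$ for the coordinates of $\Xs$. By \eqref{eq:omega},
\[
\EE\ip{\Gamma_i,\Xs}^4=3\,\EE\Big(\sum_j\chi_{ij}X_j^2\Big)^2\le3\Big(\sum_j|\omega_j|X_j^2\Big)^2+3\sum_j|\omega_j|X_j^4\le C\kappa^4 .
\]
With \eqref{eq:compare} and Lemma~\ref{lem:pair}(iv), this gives $\EE\ip{B_i,\Xs}^4\le C\kappa^4$.

For a unit vector $v$ let $Y_i=\ip{B_i,\Xs}\,v^\top\bar A_iv$. These variables are independent, and they are symmetric by Lemma~\ref{lem:pair}(i). The two factors have sub-Gaussian norms at most $C\|\Xs\|_F$ and $C$. For integers $k\ge2$, the Cauchy--Schwarz inequality gives
\[
\EE|Y_i|^k\le\big(\EE\ip{B_i,\Xs}^4\big)^{1/2}\big(\EE|\ip{B_i,\Xs}|^{2k-4}|v^\top\bar A_iv|^{2k}\big)^{1/2}\le C^kk!\,\kappa^2\|\Xs\|_F^{k-2}.
\]
By the moment form of Bernstein's inequality \cite[Theorem 2.10]{BLM}, with probability at least $1-e^{-30d}$,
\[
\Big|\sum_iY_i\Big|\le C\big(\kappa\sqrt{md}+\|\Xs\|_Fd\big)\le C\kappa\sqrt{md}.
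\]
The last step uses $\|\Xs\|_F\le\kappa\sqrt r$ and $rd\le m$. A union bound over a $1/4$-net proves \eqref{eq:F4}. \qed

\subsection{Proof of Lemma~\ref{lem:signs}}

Order the indices so that $|x_1|\ge|x_2|\ge\dots\ge|x_m|$. For $d\le k\le m$ we have $h(k)\le Ck^{3/4}m^{1/4}$. For any signs, the first $d$ terms contribute at most $h(d)\le C\sqrt{md}$.

We apply (T2) to the vectors $v_i=x_ib_i$ with $i>d$. First,
\[
\sum_i\|v_i\|^2\le h(m)h(1)\le Cmd ,
\]
since $\log m\le d$. Next, split the indices $i>d$ into blocks $(k,2k]\cap[1,m]$ with $k=2^ld<m$. On such a block, $x_i^2\le h(k)/k$. So the map $u\mapsto\sum u_iv_i$, restricted to the block, has squared operator norm at most $h(k)^2/k\le C\sqrt{km}$. The squared norm of the whole map is at most the sum of these bounds, which is at most $Cm$. Now (T2) with $p=20d$ proves the claim. \qed

\section{Proofs of Lemma~\ref{lem:regular} and Proposition~\ref{prop:lower}}\label{app:standard}

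\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Let $Y,Z\in\cS^d$ have Frobenius norm one. Then $\|\ip{A_i,Z}\|_{\psi_2}\le C$ and $\EE\ip{A_i,Z}\ip{A_i,Y}=\ip{Z,Y}$. Also $\|\xi\|\le C\sigma\sqrt m$ by \eqref{eq:noise}. By the inequalities of Bernstein and Hoeffding, for $p\ge1$ each of the bounds
\[
|\ip{(\cH-\cI)(Z),Y}|\le C\Big(\sqrt{\frac pm}+\frac pm\Big),\qquad \|Z\|_S^2\le C(|S|+p),\qquad |\ip{N,Y}|\le C\sigma\sqrt p
\]
holds with probability at least $1-2e^{-p}$.

The symmetric matrices of Frobenius norm one and rank at most $2r$ have a $1/10$-net with at most $e^{Crd}$ points \cite[Lemma 3.1]{CP}. The difference of two such matrices is a sum of two symmetric matrices of rank at most $2r$, neither of larger norm than the difference. So the supremum of a seminorm, or of the modulus of a bilinear form, over this set is at most twice its maximum over the net.

Taking $p=Crd$ gives \eqref{eq:rip}. Taking $p=C(rd+h(|S|))$ and using \eqref{eq:union} gives \eqref{eq:subrip}. For \eqref{eq:data}, take $p=Cd$, $Z=\Xs/\|\Xs\|_F$, and $Y=vv^\top$ with $v$ in a $1/4$-net of the unit sphere.
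\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Here the assumption that $\eps$ is small is not in force. We have
\[
\kappa^2\reff=\kappa(k\kappa+r-k)\le2k\kappa^2\le2\|\Xs\|_F^2 .
\]
Let $D=\cA^*(y)$, and let the columns of $V$ be an orthonormal basis of the kernel of $\Xs$. By Gaussian rotation invariance, the matrices $V^\top A_iV$ are independent of $y$. Given $y$, the matrix $V^\top DV$ therefore contains an off-diagonal $r\times(d-2r)$ block with independent $\mathcal N(0,\|y\|^2/(2m))$ entries.

Since $r\le d/16$, the smallest singular value of this block is at least $c\|y\|\sqrt{d/m}$ with probability at least $1-2e^{-cd}$ \cite{Ver}. Also $\|y\|\ge\|\Xs\|_F/2$ with probability at least $1-2e^{-cm}$. On both events, the $r$-th singular value of $D$ is at least $c\sqrt\Theta$. So every singular value of $U_0$ is at least $c\,\Theta^{1/4}$.

At least $r/2$ singular values of $\Us$ equal $1$. For large $\Theta$, Mirsky's inequality gives $\dist^2(U_0,\Us)\ge\frac r2(c\,\Theta^{1/4}-1)^2$, which proves the claim.
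\end{proof}

\end{document}
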